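\documentclass[11pt]{article}
\usepackage{fullpage,mathtools,amsthm,amssymb,enumitem,hyperref}

\title{Almost-Sure Calibration Lower Bounds at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\calerr}{\mathrm{calerr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\begin{document}
\maketitle

\begin{abstract}
A forecaster announces a probability before each bit of a binary sequence. Its calibration error is $\sum_p|m_p-pn_p|$, where $n_p$ counts the steps with prediction $p$ and $m_p$ counts the ones among them. Qiao and Valiant showed that an adaptive adversary can force expected error $\Omega(T^{0.528})$ at a given horizon $T$. The minimax expected error is now known to be $T^{\gamma^*+o(1)}$, and Noarov proved that $\gamma^*>0.58008$.

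We construct a single random infinite sequence, drawn without looking at the predictions, on which every forecaster almost surely has error at least $T^{\gamma^*-o(1)}$ at \emph{all} large times $T$. This exponent is optimal. For each smaller exponent, we make the probability of a failure at any time after $T$ polynomially small in $T$. No oblivious adversary can make it superpolynomially small. We also raise the explicit bound slightly, to $\gamma^*>0.5802$. The main step shows that a sign-preservation strategy keeps the error large for a constant fraction of the time, in expectation.
\end{abstract}

\section{Introduction}
In online binary prediction, bits $b_1,b_2,\ldots$ arrive one at a time, and a forecaster states a probability $p_t$ before it sees $b_t$. The bias at value $p$ and the \emph{calibration error} after $T$ steps are
\[
\Delta_p(T)\coloneqq\sum_{t\le T:\,p_t=p}(b_t-p),\qquad
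\calerr(T)\coloneqq\sum_p|\Delta_p(T)|.
\]
Foster and Vohra~\cite{FV98} showed that expected error $O(T^{2/3})$ is achievable against every adversary, while fair coins force $\Omega(\sqrt T)$. Qiao and Valiant~\cite{QV21} gave the first larger lower bound, $\Omega(T^{0.528})$. Its exponent was raised to $0.54389$ by Dagan et al.~\cite{DDF25}, to $0.5548$ by Chen~\cite{Che26}, to $0.5711$ by Zou~\cite{Zou26}, and to $0.58008$ by Noarov~\cite{Noa26}. The last two papers also prove that the minimax expected error is $T^{\gamma^*+o(1)}$ for a constant $\gamma^*$, which is the same for adaptive and oblivious adversaries.

These bounds concern the expected error at a given time. Calibration, however, is classically a requirement on one infinite run. A bound in expectation leaves room for a forecaster that does much better on most runs, or at infinitely many times in every run. We rule out both possibilities with no loss in the exponent.

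\subsection{The Prediction Setting}
A \emph{source} is a random sequence of means $\mu_1,\mu_2,\ldots\in[0,1]$. Given the means, the bits are independent with $\Pr[b_t=1]=\mu_t$. A source is thus an oblivious adversary with no horizon.

A \emph{forecaster} chooses $p_t\in[0,1]$ as a measurable function of an independent private seed and of $b_1,\ldots,b_{t-1}$. In our lower bounds it may also know the law of the source and see $\mu_1,\ldots,\mu_t$. We write $\Delta_p^+$ and $\Delta_p^-$ for the positive and negative parts of $\Delta_p$. Logarithms are natural.

\subsection{Obstacles Against Almost-Sure Lower Bounds}\label{sec:obstacle}
An adaptive adversary can wait until the error is large and then freeze it. This is the early stopping technique of~\cite{QV21}. A source cannot tell when that moment has come, and the forecaster can gamble against it.

\begin{example}[Guessing]\label{ex:guess}
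Draw $p$ uniformly from $\{0,1/T,\ldots,1\}$ and always predict $p$. On every source, $\calerr(T)=0$ with probability $1/(T+1)$.
\end{example}

Repeating a hard instance need not defeat such gambles, because one lucky guess can pay for many repetitions.

\begin{example}[Stockpiling]\label{ex:stock}
Suppose that the mean is $2/3$ for $\ell$ steps and then stays close to $1/2-w$. By predicting $1/2$, the forecaster builds a bias of about $\ell/6$. It can keep predicting $1/2$ for about $\ell/(6w)$ further steps, until the bias crosses zero. Its error is then at most $1$, whatever hard instances were played near $1/2-w$ in the meantime.
\end{example}

\subsection{Our Results}
\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item There is a source on which every forecaster satisfies, almost surely,
\[
\liminf_{T\to\infty}\frac{\log\calerr(T)}{\log T}\ge\gamma^*.
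\]
\item For every $\theta<\gamma^*$ there are a source and constants $c,T_0>0$ such that, for every forecaster and every $T\ge T_0$,
\[
\Pr\bigl[\calerr(t)\ge t^\theta\text{ for all }t\ge T\bigr]\ge1-T^{-c}.
\]
\item $\gamma^*>0.5802$.
\end{enumerate}
\end{theorem}

In particular, one source forces $\calerr(T)\ge T^{0.5802}$ for all large $T$, almost surely. Parts (a) and (b) are the main contribution; the numerical gain in (c) over~\cite{Noa26} is small. The next proposition shows that the exponent in (a) and the polynomial form of (b) cannot be improved, and that adaptive adversaries are not subject to the second limit.

\begin{proposition}\label{prop:sharp}
For some forecaster, the lower limit in (a) is at most $\gamma^*$ almost surely, on every source. No source satisfies (b) with $c>1$. In contrast, for $0<\theta<\gamma^*$, an adaptive adversary can force $\calerr(T)\ge T^\theta$ with probability $1-\exp(-T^{\Omega(1)})$.
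\end{proposition}
\begin{proof}
Noarov~\cite{Noa26} gives a single forecaster with $\E\,\calerr(T)\le T^{\gamma^*+o(1)}$ against every adversary. Markov's inequality and the Borel--Cantelli lemma along $T=2^k$ prove the first claim. The second follows from Example~\ref{ex:guess}.

For the third, take $\theta<\theta'<\gamma^*$ and $\ell=\lceil(4T^\theta)^{1/\theta'}\rceil$. Play $\lfloor T/\ell\rfloor$ independent copies of the first $\ell$ bits of the source for $\theta'$. Given the past, each block counted on its own has error at least $4T^\theta$ with probability at least $1/2$. In that case $\calerr\ge2T^\theta$ at one of its two ends. When this first happens, stop early as in~\cite{QV21}: output only ones if $\sum_p\Delta_p^+\ge T^\theta$, and only zeros otherwise.
\end{proof}

The proof of parts (a) and (b) uses two techniques.

\paragraph{Capped accounting.} We count the bias that the forecaster creates only while its error near the current means is below a cap $H$. The part of this bias that survives is then at most about $H$. If most steps were counted, sign preservation would make that part much larger than $H$. So the error is large at many steps, and a uniformly random stopping time finds one with constant probability.

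\paragraph{Sidestepping with growing stages.} After each such trial, the means move permanently to a random side of the interval just used, as in the sidestepping of~\cite{QV21}. We let the lengths of the trials grow faster than the intervals shrink. A stockpile from earlier trials then covers only a small part of the current one.

\subsection{Related Work}
Sign preservation and its conversion into epochs of coin flips are due to Qiao and Valiant~\cite{QV21}, who also conjectured that random stopping could replace their adaptive early stopping. Dagan et al.~\cite{DDF25} introduced oblivious strategies with a guaranteed preservation probability, and a potential argument that turns them into expected error. Our accounting builds on that idea. We also use pruning by preservation probability~\cite{Che26}, and products and reflections of strategies~\cite{Zou26,Noa26}. Besides his bound in expectation, Noarov gives a lower bound at fixed confidence~\cite[Section~4.3]{Noa26}. We know of no earlier almost-sure bound beyond $\sqrt T$ that holds at all large horizons.

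The walk behind part (c) is a finite form of the lattice self-repelling walk of T\'oth and Werner~\cite{TW98}. Its analysis concerns one random walk staying above another, a problem studied in~\cite{BG91,MM15}. Noarov's explicit bound also rests on the cost of keeping walks apart and on a Gaussian computation~\cite[Section~6]{Noa26}. We do not claim that route as new. Our contribution to (c) is the estimate in Lemma~\ref{lem:brownian}.

Upper bounds with exponent below $2/3$ begin with~\cite{DDF25}; explicit exponents appear in~\cite{DF26,Che26,Zou26,Noa26}.

\subsection{Organization of the Paper}
Section~\ref{sec:sign} defines the strategies we need, states a reduction theorem, and derives Theorem~\ref{thm:main}. Section~\ref{sec:overview} sketches the reduction, and Section~\ref{sec:discuss} discusses consequences and open problems. Section~\ref{sec:proof} proves the reduction. Proofs of the lemmas are in the appendices.

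\section{Detour: Sign-Preserving Pointers}\label{sec:sign}
A \emph{pointer} on $n$ cells is a random word $x_1\cdots x_s$ over $[n]$ of bounded length. For $i\le s$, let $\mathcal R_i$ be the event that all letters after $x_i$ are larger than $x_i$, and $\mathcal L_i$ the event that they are all smaller. These are the events that a ``$+$'' or a ``$-$'' placed in round $i$ is preserved.

\begin{definition}
A pointer is \emph{$(a^+,a^-)$-safe} if, conditioned on $s\ge i$ and on any possible value of $x_1\cdots x_i$, the events $\mathcal R_i$ and $\mathcal L_i$ have probability at least $a^+$ and $a^-$ respectively. It is \emph{$\eps$-safe} if it is $(\eps,\eps)$-safe. For an integer $S\ge1$, it is \emph{$S$-regular} if $s\le S$ always and $\E s\ge S/2$.
\end{definition}

\subsection{Connection to Binary Prediction}
Each letter will cost about $n^2$ steps, and each preserved sign will be worth an error of about $n$. For $x\ge1$, let $\val(x)$ be the supremum of $\eps Sn$ over all $\eps$-safe, $S$-regular pointers on $n$ cells with $Sn^2\le x$. Put
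\[
\bar\gamma\coloneqq\liminf_{x\to\infty}\frac{\log\val(x)}{\log x}.
\]

\begin{theorem}\label{thm:reduction}
If $\bar\gamma>1/2$, then parts (a) and (b) of Theorem~\ref{thm:main} hold with $\bar\gamma$ in place of $\gamma^*$.
\end{theorem}

\subsection{Lower Bounding the Value}
Call $\gamma\in(0,1)$ \emph{admissible} if some $\eps$-safe pointer on $n\ge2$ cells has expected length $N>0$ with $\eps Nn\ge(Nn^2)^\gamma$. The following lemmas are proved in Appendix~\ref{app:sign}.

\begin{lemma}\label{lem:seed}
If $\gamma$ is admissible, then $\bar\gamma\ge\gamma$.
\end{lemma}
\begin{lemma}\label{lem:star}
Every $\gamma\in(0,\gamma^*)$ is admissible.
\end{lemma}
\begin{lemma}\label{lem:walk}
For $r=1.19105$, the exponent $1-\frac1{2r}>0.5802$ is admissible.
\end{lemma}

Lemma~\ref{lem:star} relies on the characterization of $\gamma^*$ in~\cite{Zou26}. The bounds with the explicit exponent $0.5802$ do not.

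\subsection{Proof of Theorem~\ref{thm:main}}
Lemmas~\ref{lem:seed} and~\ref{lem:walk} give $\bar\gamma>0.5802$, so Theorem~\ref{thm:reduction} applies. Its part (b) gives minimax expected error at least $(1-o(1))T^\theta$ for every $\theta<\bar\gamma$. Hence $\gamma^*\ge\bar\gamma$, which proves (c). Lemmas~\ref{lem:seed} and~\ref{lem:star} give $\bar\gamma\ge\gamma^*$, which proves (a) and (b).\qed

\section{Overview of the Proof}\label{sec:overview}
\subsection{A Sketch of the Scheme}
The source runs in stages. A stage lays out $n$ cells of width $1/\sqrt m$ in a short interval and samples a pointer. Each letter becomes an \emph{epoch} of $m$ steps, whose mean is the midpoint of the named cell. The stage is cut at a random time. A fair coin then sends all later means to the left or to the right of the interval. This protects either the negative or the positive biases in the interval forever.

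\subsection{Proof Sketch of Theorem~\ref{thm:reduction}}
In an epoch where the forecaster follows the mean closely, the current cell ends with a bias of order $\sqrt m$. Otherwise its predictions have a total drift of order at least $\sqrt m$. Drift can cancel only bias that was created earlier, so roughly half of it creates new bias.

Thus a stage produces about $S\sqrt m$ units of bias, and each survives the stage with probability at least $\eps$. Let $H$ be a small multiple of $\eps S\sqrt m$. Capped accounting shows that a constant fraction of the steps either start with error at least $H$ or predict far from the interval. Far predictions quickly use up any old stockpile, after which they too cause error at least $H$.

Each stage therefore locks in an error of order $H$ with constant conditional probability. Later noise is of order $\sqrt t$, too small to erase it. At time $t$, one success among the recent stages is enough.

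\section{Discussion}\label{sec:discuss}
\paragraph{Individual sequences.} Fix countably many forecasters that see only the bits, for example all computable ones. By Theorem~\ref{thm:main}(a) and Fubini's theorem, there is one deterministic sequence on which each of them almost surely has error at least $T^{\gamma^*-o(1)}$ at all large times.

\paragraph{The power of adaptivity.} Adaptivity does not change the exponent of the expected error~\cite{Zou26,Noa26}. By Proposition~\ref{prop:sharp}, it does change the attainable failure probability, from polynomial to stretched exponential. We do not know the best constant $c$ in Theorem~\ref{thm:main}(b).

\paragraph{Gap between upper and lower bounds.} We do not determine $\gamma^*$, for which~\cite{Noa26} gives the upper bound $200/329$. Any better lower bound on $\gamma^*$ will hold almost surely for the same source.

\section{Proof of Theorem~\ref{thm:reduction}}\label{sec:proof}
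\subsection{The Scheme}
Let $\kappa$ be the absolute constant of Lemma~\ref{lem:ordinary}, and let $M\ge\max(256,64/\kappa)$ be an integer. Set $T_j=M^{j^2}$ for part (a) and $T_j=M^j$ for part (b). In both cases $T_{j+1}\ge MT_j$. Put $w_j=4^{-j-1}$ and $c_1=1/2$.

For each $j$, fix an $\eps_j$-safe, $S_j$-regular pointer on $n_j$ cells with $S_jn_j^2\le T_jw_j^2$ and $\eps_jS_jn_j\ge\frac12\val(T_jw_j^2)$. Define
\[
m_j\coloneqq\lfloor T_j/S_j\rfloor,\qquad H_j\coloneqq\kappa\eps_jS_j\sqrt{m_j}.
\]
Since $n_j^2/w_j^2$ is an integer, $n_j/\sqrt{m_j}\le w_j$. Also $T_j/2\le S_jm_j\le T_j$. Stage $j$ uses fresh randomness as follows.
\begin{enumerate}
\item Place $n_j$ adjacent open intervals of length $1/\sqrt{m_j}$, the \emph{cells}, symmetrically around $c_j$.
\item Sample the pointer's word $x_1\cdots x_s$. The \emph{uncut stage} has $s$ epochs. Epoch $i$ has $m_j$ steps, whose mean is the midpoint of cell $x_i$.
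\item Draw $\ell_j$ uniformly from $\{0,\ldots,T_j-1\}$, and play only the first $\min(\ell_j,sm_j)$ steps.
\item Draw a fair sign $\sigma_j$ and set $c_{j+1}=c_j+2\sigma_jw_j$.
\end{enumerate}
Almost surely infinitely many stages are nonempty, so this defines a source. Stage $j$ ends at a time $t_j\le2T_j$; we put $t_0=0$.

The means of stage $j$ are within $w_j/2$ of $c_j$. All later means are within $2\sum_{k>j}w_k=2w_j/3$ of $c_{j+1}$. Hence they lie on the side $\sigma_j$ of the interval
\[
J_j\coloneqq[c_j-w_j,\,c_j+w_j].
\]
The same estimate shows that all means lie in $[1/3,2/3]$.

\subsection{Classification of Steps}
Fix a stage and drop the index $j$. Define
\begin{align*}
E(t)&\coloneqq\sum_{p\in J}|\Delta_p(t)|,&
\Psi(t)&\coloneqq\sum_{p\notin J}\frac{\Delta_p(t)}{c-p},\\
X^+(t)&\coloneqq\sum_{p\le c+w}\Delta^+_p(t),&
X^-(t)&\coloneqq\sum_{p\ge c-w}\Delta^-_p(t).
\end{align*}
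Comparing term by term gives
\begin{equation}\label{eq:exposed}
X^+(t)+X^-(t)\ge\max\{E(t),\,w\Psi(t)\}.
\end{equation}

\begin{definition}
A step $t$ of the stage is \emph{high} if $E(t-1)\ge H$, \emph{far} if $p_t\notin J$, and \emph{ordinary} if it is neither. Stage $j$ is \emph{clean} if $\Psi(t_{j-1})\ge-\kappa T_j$. It \emph{succeeds} if $X^{\sigma_j}(t_j)\ge H_j/2$.
\end{definition}

\subsection{Auxiliary Lemmas}
The \emph{history} before a stage consists of the forecaster's seed and all random choices and bits of earlier stages. It determines whether the stage is clean. The next four lemmas are proved in Appendix~\ref{app:proof}.

\begin{lemma}\label{lem:ordinary}
There is an absolute constant $\kappa\in(0,1)$ with the following property. If $H_j\ge4\sqrt{T_j}$, then given any history, the expected number of high or far steps in the uncut stage $j$ is at least $7\kappa T_j$.
\end{lemma}
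\begin{lemma}\label{lem:success}
If $H_j\ge4\sqrt{T_j}$, then given any history for which stage $j$ is clean, it succeeds with probability at least $\kappa/2$.
\end{lemma}
\begin{lemma}\label{lem:clean}
Stage $j$ fails to be clean with probability at most $\exp(-\kappa^2T_jw_j^2/2)$.
\end{lemma}
\begin{lemma}\label{lem:persist}
For $N\ge1$, the probability that stage $j$ succeeds and $\calerr(t)<H_j/4$ for some $t\in[t_j,N]$ is at most $\exp(-H_j^2/(8N))$.
\end{lemma}

\subsection{Putting Everything Together}
\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Fix $1/2<\theta<\bar\gamma$, and choose $\eta>0$ with $\theta<(1-3\eta)\bar\gamma$. For part (b), take $M$ large enough that $M^\eta\ge16$. For part (a), $M$ does not depend on $\theta$.

Let $K_j$ be the set of integers in $[(1-\eta)j,\,j]$. For either choice of stage lengths, all large $j$ and all $k\in K_j$, we have $T_kw_k^2\ge T_{j+1}^{1-3\eta}$. By the definition of $\bar\gamma$, for large $j$,
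\begin{equation}\label{eq:H}
H_k\ge\tfrac\kappa2\val(T_kw_k^2)\ge4(2T_{j+1})^\theta\ge4\sqrt{T_k}.
\end{equation}

Let $\mathcal B_j$ be the event that $\calerr(t)<t^\theta$ for some $t\in[2T_j,2T_{j+1}]$. Every stage in $K_j$ has ended by time $2T_j$. By~\eqref{eq:H}, the event $\mathcal B_j$ implies one of the following:
\begin{itemize}
\item some stage in $K_j$ is not clean;
\item all stages in $K_j$ are clean, and none succeeds;
\item some stage $k\in K_j$ succeeds, and $\calerr(t)<H_k/4$ for some $t\in[t_k,2T_{j+1}]$.
\end{itemize}
Lemmas~\ref{lem:clean}, \ref{lem:success} and~\ref{lem:persist} bound these in turn:
\[
\Pr[\mathcal B_j]\le j\exp\bigl(-\kappa^2T_{j+1}^{1-3\eta}/2\bigr)+(1-\kappa/2)^{\eta j}+j\exp\bigl(-T_{j+1}^{2\theta-1}\bigr)
=O\bigl(e^{-\kappa\eta j/2}\bigr).
\]
The bound is uniform over forecasters. It is summable, so almost surely $\calerr(t)\ge t^\theta$ for all large $t$. Letting $\theta\uparrow\bar\gamma$ along a sequence proves (a).

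For (b), sum the bound over $j\ge j_0$, where $j_0=\lfloor\log_M(T/2)\rfloor$. The sum is $O(T^{-\kappa\eta/(2\log M)})$. The claim for $\theta\le1/2$ follows from the claim for a larger $\theta$.
\end{proof}

\appendix
\section{Deferred Proofs from Section~\ref{sec:sign}}\label{app:sign}
\subsection{Operations on Pointers}
\paragraph{Pruning.} Let a random word be adapted to a filtration, and let $a_i^+,a_i^-$ be the conditional probabilities of $\mathcal R_i,\mathcal L_i$ at time $i$. Keep only the letters with $a_i^+\ge a^+$ and $a_i^-\ge a^-$. The result is $(a^+,a^-)$-safe. Indeed, each kept prefix is known when its last letter appears, and deleting later letters preserves both events. Truncating a word also preserves safety.

\paragraph{Reflection.} Reversing the order of the cells swaps $a^+$ and $a^-$.

\paragraph{Product.} Given two pointers, replace each letter $x$ of the first by an independent copy of the second, written on the $x$-th block of cells. The numbers of cells and the expected lengths multiply. So do the safety parameters. To see this, condition on the outer prefix, the earlier copies, and the prefix of the current copy. The outer and inner events $\mathcal R$ are then independent, and together they imply the event $\mathcal R$ of the product. The same holds for $\mathcal L$.

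\begin{proof}[Proof of Lemma~\ref{lem:seed}]
We first show that an $\eps$-safe pointer of expected length $N$ yields an $\eps$-safe, $S$-regular pointer on the same cells, for every positive integer $S\le N$.

For each possible nonempty prefix, consider the conditional expected number of letters from its last letter onward, inclusive. Let $\Lambda\ge N$ be the largest such value. Condition on a maximizing prefix and delete all of it except its last letter. The new pointer is $\eps$-safe, and its length $s$ has mean $\Lambda$. By maximality, $\E(s-S)_+\le\Lambda\Pr[s>S]$. Therefore
\[
\Lambda\le\E\min(s,S)+\Lambda\Pr[s>S]\le(1+\Lambda/S)\,\E\min(s,S).
\]
Since $\Lambda\ge S$, this gives $\E\min(s,S)\ge S/2$. Truncate at length $S$.

Now take a pointer witnessing that $\gamma$ is admissible. Conditioning it to be nonempty preserves safety and the inequality $\eps Nn\ge(Nn^2)^\gamma$, so assume $N\ge1$. Apply the above to its $k$-th power with $S=\lfloor N^k\rfloor$. This gives $\val((Nn^2)^k)\ge\frac12(Nn^2)^{k\gamma}$ for all $k$. Since $\val$ is nondecreasing, $\bar\gamma\ge\gamma$.
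\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
Let $U(n,m)\ge1$ be the maximum of $\E\sum_{i\le s}\min(a_i^+,a_i^-)$ over random words on $[n]$ of length at most $m$, with the filtration of prefixes. Zou~\cite[Theorem~1 and Section~3.1]{Zou26} proves that
\[
U(nn',mm')\ge U(n,m)\,U(n',m'),\qquad
\gamma^*=\sup_{n\ge2,\,m\ge1}\frac{\log(nU(n,m))}{\log(n^2m)}.
\]
So for $\gamma<\gamma'<\gamma^*$, there are pairs with $n^2m$ arbitrarily large and $nU(n,m)\ge(n^2m)^{\gamma'}$.

In an optimal word, the letters with $\min(a_i^+,a_i^-)\le1/(2m)$ contribute at most $U(n,m)/2$. Split the other letters into $O(\log2m)$ dyadic classes according to this minimum. Pruning at the best level gives an $\eps$-safe pointer of expected length $N\le m$ with $\eps N\ge U(n,m)/O(\log2m)$. For large $n^2m$, it follows that $\eps Nn\ge(n^2m)^\gamma\ge(Nn^2)^\gamma$.
\end{proof}

\subsection{The Explicit Pointer}
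From now on $r=1.19105$. Let $\eta_1,\eta_2,\ldots$ and $\zeta_1,\zeta_2,\ldots$ be independent fair bits, and put $D_i=\sum_{h\le i}(\eta_h-\zeta_h)$. Define
\[
q_k(\eta)\coloneqq\Pr\bigl[D_1,\ldots,D_k\ge0\text{ and }D_k\ge2\sqrt k\bigm|\eta\bigr].
\]

\begin{lemma}\label{lem:discrete}
$\E\,q_k^r\ge k^{-0.558945-o(1)}$ as $k\to\infty$.
\end{lemma}

We prove this in the next subsection.

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Each cell of $[n]$ holds a bit. A walker entering a cell with bit $1$ leaves in its direction of travel. If the bit is $0$, it leaves in a uniformly random direction. In both cases the bit is flipped. When the walker steps off the board, the walk stops with probability $n^{-1/2}$. Otherwise the walker reenters the end cell in the reverse direction. Initially the bits are uniform, and the walker enters from a uniformly random end. The word lists the cells entered.

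\paragraph{Number of visits.} A state consists of the cell entered, the direction of travel, and the bits. Without stopping, the transition matrix is doubly stochastic: the update of direction and bit is doubly stochastic, and the move is a bijection. With stopping, the matrix $P$ therefore satisfies $\one=\one P+n^{-1/2}\one_{\mathrm{in}}$, where $\one_{\mathrm{in}}$ indicates the $2^{n+1}$ entrance states. The walk can stop from every state, so $I-P$ is invertible. Hence each state is visited $\sqrt n\,2^{-n-1}$ times in expectation, and the expected length is $n^{3/2}$.

\paragraph{Escape probabilities.} Suppose that the walker leaves cell $x$ to the right. Let $k=n-x$, and let $\eta_i$ be the current bit of cell $x+i$. Ignoring stopping, let $V_i$ count the right exits from $x+i$ before the return to $x$, with $V_0=1$.

If $\eta_i=1$, the first exit from $x+i$ is to the right. All other exits from this cell come in consecutive pairs, one left and one right, in independent uniformly random orders. The excursion uses exactly $V_{i-1}$ left exits from the cell, and its last exit there is to the left. So while $V_{i-1}>0$,
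\[
V_i=V_{i-1}+\eta_i-\zeta_i,
\]
where $\zeta_i$ indicates that pair number $V_{i-1}$ begins with its left exit. The $\zeta_i$ are independent fair bits, because $V_{i-1}$ depends only on earlier cells.

The excursion steps off the board $V_k$ times. If $k\ge n/4$ and $V_k\ge2\sqrt k$, one of these steps stops the walk with probability at least $1-1/e$. Thus, at a visit to $x$ with bit $0$, we have $a^+\ge q_k(\eta)/4$. The mirrored bound holds for $a^-$ and depends only on the bits to the left of $x$.

\paragraph{Conclusion.} The expected visits are uniform over bit patterns, so the two sides factor. Summing over cells with $x-1\ge n/4$ and $n-x\ge n/4$, Lemma~\ref{lem:discrete} gives
\[
\E\sum_i(a_i^+a_i^-)^r\ge\frac{\sqrt n}{2\cdot16^r}\sum_x\E q_{x-1}^r\,\E q_{n-x}^r\ge n^{0.38211-o(1)}.
\]
Letters with $\min(a_i^+,a_i^-)<n^{-2}$ contribute at most $1$. Split the others into $O(\log^2n)$ dyadic classes according to $(a_i^+,a_i^-)$. Prune at the best pair of levels, and truncate at a length that keeps half of the expected number of letters. Since $2r-2=0.3821$, for large $n$ we get an $(a^+,a^-)$-safe pointer of expected length $N$ with $(a^+a^-)^rN\ge n^{2r-2}$.

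Its product with its reflection is $\eps$-safe for $\eps=a^+a^-$. It has $\tilde n=n^2$ cells and expected length $\tilde N=N^2$, so $\eps^{2r}\tilde N\ge\tilde n^{2r-2}$. This is equivalent to $\eps\tilde N\tilde n\ge(\tilde N\tilde n^2)^{1-1/(2r)}$.
\end{proof}

\subsection{The Persistence Estimate}
Let $d=3.02$ and $v=1.025$. Let $W,B$ be standard Brownian motions started from $0$ at time $1$. Let $R_1$ have density proportional to $x^{d-1}e^{-x^2/(2v)}$ on $(0,\infty)$. Take these three independent, and define
\[
R_t\coloneqq R_1+\frac{W_t+B_t}{\sqrt2},\qquad
A_N\coloneqq\Pr\bigl[R>0\text{ on }[1,N]\bigm|W\bigr].
\]

\begin{lemma}\label{lem:brownian}
$\E A_N^r\ge N^{-0.558945}$ for all large $N$.
\end{lemma}
\begin{proof}
Put $u=r-1$, $L=\log N$ and $Y=(W-B)/\sqrt2$. The process $Y$ is a Brownian motion independent of $R$.

\paragraph{A test function.} Let $\omega_j=\pi j/L$. The functions $\varphi_0=L^{-1/2}$ and $\varphi_j(\tau)=\sqrt{2/L}\cos(\omega_j\tau)$, $j\ge1$, are orthonormal on $[0,L]$. For a path $f$, set
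\[
\hat f_j\coloneqq\int_1^N\varphi_j(\log t)\,t^{-1/2}\,df_t,
\]
defined pathwise by integration by parts. The $\hat W_j$ are independent standard Gaussians, as are the $\hat Y_j$, and $\hat W_j=(\hat R_j+\hat Y_j)/\sqrt2$.

Fix $\Omega>0$; sums over $j$ run over $1\le j\le\Omega L/\pi$. Take $\alpha=0.53$, $\lambda=0.95$ and $g_j=\alpha/(\omega_j^2+\lambda^2)$. For a constant $b$ chosen below, define
\[
F\coloneqq\exp\Bigl(b\sqrt L\,\hat W_0-\tfrac12\sum_jg_j\hat W_j^2\Bigr).
\]
H\"older's inequality gives
\begin{equation}\label{eq:holder}
\log\E A_N^r\ge r\log\E[A_NF^u]-u\log\E F^r.
\end{equation}
Gaussian integration gives $\log\E F^r=r^2b^2L/2-\frac12\sum_j\log(1+rg_j)$. Since $F$ depends only on $W$, we have $\E[A_NF^u]=\E[\one_{R>0}F^u]$. Integrating out $Y$ turns this into $\E[\one_{R>0}\,e^{\Phi(R)}]$, where
\[
\Phi(R)=\frac{ub\sqrt L}{\sqrt2}\hat R_0+\frac{u^2b^2L}4
-\sum_j\Bigl(\frac12\log\bigl(1+\tfrac u2g_j\bigr)+\frac{u\alpha}4\cdot\frac{\hat R_j^2}{\omega_j^2+\nu^2}\Bigr)
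\]
and $\nu\coloneqq\sqrt{\lambda^2+u\alpha/2}$.

\paragraph{A change of measure.} Let $Q$ be the law of $R_t=\sqrt t\,z(\log t)$, where $z$ is the stationary diffusion with unit diffusion coefficient and drift $\frac{d-1}{2z}-\frac z{2v}$. Its stationary law is that of $R_1$, and it stays positive because $d>2$. Under $Q$, the drift of $R$ is $t^{-1/2}\bigl(\frac{d-1}{2z}+\frac{v-1}{2v}z\bigr)$. We have $\E z^2=dv$ and $\E z^{-2}=1/((d-2)v)$. By Girsanov's theorem, the relative entropy of $Q$ with respect to the original law of $R$ is $KL$, where
\[
K\coloneqq\frac12\E\Bigl(\frac{d-1}{2z}+\frac{v-1}{2v}z\Bigr)^2
=\frac18\Bigl(\frac{2d-3}{(d-2)v}+dv-2\Bigr).
\]
Jensen's inequality now gives
\begin{equation}\label{eq:jensen}
\log\E[A_NF^u]\ge\E_Q\Phi(R)-K\cdot L.
\end{equation}

\paragraph{Moments under $Q$.} The mean of $z$ is $\bar z=\sqrt{2v}\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$. The generator of $z$ has a complete orthogonal system of eigenfunctions, the Laguerre polynomials $P_k=L_k^{(d/2-1)}(z^2/(2v))$, with eigenvalues $-k/v$. With $(x)_k$ the rising factorial, the standard Laguerre integrals are $\E P_k^2=(d/2)_k/k!$ and $\E[zP_k]=\bar z\,(-1/2)_k/k!$. Hence
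\[
\mathrm{Cov}(z(0),z(\tau))=\sum_{k\ge1}C_ke^{-k|\tau|/v},\qquad
C_k=\bar z^2\frac{((-1/2)_k)^2}{(d/2)_k\,k!},\qquad
\sum_{k\ge1}C_k=dv-\bar z^2.
\]
Integration by parts gives
\[
\hat R_j=\varphi_j(L)z(L)-\varphi_j(0)z(0)+\int_0^L\bigl(\tfrac12\varphi_j-\varphi_j'\bigr)z\,d\tau.
\]
Thus $\E_Q\hat R_0=\bar z\sqrt L/2$. For $j\ge1$ we may replace $z$ by $z-\bar z$ in this formula, since $\int_0^L\varphi_j=0$. The boundary terms are $O(L^{-1/2})$ in $L^2$. The function $\frac12\varphi_j-\varphi_j'$ is a sinusoid of frequency $\omega_j$ and squared amplitude $(2/L)(\omega_j^2+\frac14)$. The covariance decays exponentially and $2\omega_jL\in2\pi\mathbb Z$. So, uniformly for $0<\omega_j\le\Omega$,
\[
\E_Q\hat R_j^2=\rho(\omega_j)+O(L^{-1/2}),\qquad
\rho(\omega)\coloneqq\bigl(\omega^2+\tfrac14\bigr)\sum_{k\ge1}C_k\frac{2k/v}{\omega^2+(k/v)^2}.
\]

\paragraph{The exponent.} Insert these moments into~\eqref{eq:holder} and~\eqref{eq:jensen}, and divide by $L$. The terms involving $b$ equal $ru\bigl(\frac{b\bar z}{2\sqrt2}-\frac{(r+1)b^2}4\bigr)$. We choose $b$ to attain their maximum, $\frac{ru\bar z^2}{8(r+1)}$. The sums over $j$ are Riemann sums. Let $L\to\infty$ and then $\Omega\to\infty$, using
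\[
\frac1\pi\int_0^\infty\log\Bigl(1+\frac y{\omega^2+\lambda^2}\Bigr)d\omega=\sqrt{\lambda^2+y}-\lambda
\]
and
\[
I\coloneqq\frac1\pi\int_0^\infty\frac{\rho(\omega)\,d\omega}{\omega^2+\nu^2}
=dv-\bar z^2-\Bigl(\nu-\frac1{4\nu}\Bigr)\sum_{k\ge1}\frac{C_k}{k/v+\nu}.
\]
We obtain $\liminf_N\log\E A_N^r/\log N\ge-\beta$, where
\[
\beta=rK-\frac{ru\bar z^2}{8(r+1)}-\frac u2\bigl(\sqrt{\lambda^2+r\alpha}-\lambda\bigr)+\frac r2(\nu-\lambda)+\frac{ru\alpha}4I.
\]

\paragraph{Numerical values.} To seven decimals, $\Gamma(2.01)=1.0042691$ and $\Gamma(1.51)=0.8865917$, and
\[
K=0.5004000,\qquad \nu=0.9762829,\qquad \sqrt{\lambda^2+r\alpha}=1.2384492.
\]
To six decimals, $\bar z^2=2.630309$. The series in $I$ has positive terms, and its first four exceed $0.223107$, $0.007408$, $0.001187$ and $0.000329$. Since $\nu-1/(4\nu)>0.720209$, we get $I<0.29809$. Bounding the five terms of $\beta$ in order,
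\[
\beta<0.596002-0.034146-0.027554+0.015653+0.008988=0.558943.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:discrete}]
The events $\{D_1,\ldots,D_k\ge0\}$ and $\{D_k\ge2\sqrt k\}$ are both increasing in $\eta$ and decreasing in $\zeta$. Apply Harris's inequality first in $\zeta$ and then in $\eta$, followed by Jensen's inequality:
\[
\E q_k^r\ge\E\bigl[\Pr[D_1,\ldots,D_k\ge0\mid\eta]^r\bigr]\cdot\Pr[D_k\ge2\sqrt k]^r.
\]
The last factor is bounded below for large $k$.

Let $k_0=\lceil\log^4k\rceil$. The conditional probability above is at least $q'q''$, where
\begin{align*}
q'&\coloneqq\Pr[D_1,\ldots,D_{k_0}\ge0\text{ and }D_{k_0}\ge\log^2k\mid\eta],\\
q''&\coloneqq\Pr[D_{k_0+i}-D_{k_0}\ge-\log^2k\text{ for all }i\le k\mid\eta].
\end{align*}
These two variables are independent. By the reflection principle and Harris's inequality, $\E q'=\Omega(k_0^{-1/2})$. Hence $\E(q')^r\ge k^{-o(1)}$.

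The Koml\'os--Major--Tusn\'ady theorem~\cite{KMT76} couples $k$ steps of a simple random walk with a Brownian motion so that they differ by $O(\log k)$, except with probability $k^{-10}$. Apply it independently to the steps $2\eta_i-1$ and $1-2\zeta_i$ for $i>k_0$, obtaining $W$ and $B$. Also $R_1\le\log k$ except with probability $k^{-10}$, for large $k$. Outside these three exceptional events, $R>0$ on $[1,k+1]$ implies the event that defines $q''$. Conditioning on $(\eta,W)$ and taking $L^r$ norms gives
\[
\|q''\|_r\ge\|A_{k+1}\|_r-(3k^{-10})^{1/r}.
\]
Lemma~\ref{lem:brownian} completes the proof.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:proof}}\label{app:proof}
We use two standard facts about a martingale $Z$ with $Z_0=0$ and at most $N$ steps. If its increments have conditional variance at most $a^2$, Doob's inequality gives $\E\max_t|Z_t|\le2a\sqrt N$. If each increment lies conditionally in an interval of length $a$, the maximal Azuma--Hoeffding inequality gives $\Pr[\min_tZ_t\le-y]\le\exp(-2y^2/(Na^2))$.

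In the first two proofs we fix the history, drop the index $j$, and number the steps of the uncut stage $1,\ldots,sm$. Let $\G_t$ be generated by the \emph{whole} word and the first $t$ bits. Then $\mu_t$ and $p_t$ are $\G_{t-1}$-measurable, and $b_t$ has conditional mean $\mu_t$. All martingales refer to this filtration.

Safety is used with a different conditioning. Given the letters and bits through epoch $i$, each of $\mathcal R_i$ and $\mathcal L_i$ has probability at least $\eps$, because those bits carry no further information about the later letters.

\begin{proof}[Proof of Lemma~\ref{lem:ordinary}]
Let $u_t^\pm\coloneqq\E[\Delta^\pm_{p_t}(t)-\Delta^\pm_{p_t}(t-1)\mid\G_{t-1}]$. Put $u_t=\max(u_t^+,u_t^-)$ and $d_t=|\mu_t-p_t|$. Since $u_t^+-u_t^-=\mu_t-p_t$, we have
\[
u_t^++u_t^-=2u_t-d_t.
\]
If $p_t\le\mu_t$ then $u_t=u_t^+$, and if $p_t\ge\mu_t$ then $u_t=u_t^-$. In both cases $0\le u_t\le1$, by Jensen's inequality.

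Let $U$ and $D$ be the expected sums of $u_t$ and $d_t$ over ordinary steps. Let $N$ be the expected number of steps that are not ordinary. When ordinary steps exist, let $t^*$ be the last one, so that $E(t^*-1)<H$. When none exist, the sums $Y_1$ and $Y_2$ below are zero.

\paragraph{Step 1: little bias is created.} Let $\mathcal P^+$ be the set of steps $t$ such that $p_t\in J$ and all means from step $t$ to the end of the stage are at least $p_t$. Define $\mathcal P^-$ with ``at most.'' Membership of $t$ in these sets is $\G_{t-1}$-measurable.

Add up the increments of $\Delta^+_{p_t}$ over $t\in\mathcal P^+$ and of $\Delta^-_{p_t}$ over $t\in\mathcal P^-$, up to a time $t'$. For each $p$, the steps of $\mathcal P^\pm$ that predict $p$ form a final segment of the steps that predict $p$. So the sum telescopes and is at most $E(t')$. The conditional mean of each added increment is $u_t\ge0$. Let $Z$ be the martingale part of the sum. Taking $t'=t^*-1$ gives
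\[
Y_1\coloneqq\sum_{t\text{ ordinary}}u_t\,\one[t\in\mathcal P^+\cup\mathcal P^-]\le H+1+\max_t|Z_t|.
\]
Hence $\E Y_1\le H+1+2\sqrt T\le2H$.

Consider an ordinary step $t$ in epoch $i$. If $p_t\le\mu_t$, then $\mathcal R_i$ implies $t\in\mathcal P^+$. Otherwise $\mathcal L_i$ implies $t\in\mathcal P^-$. Safety therefore gives $\E Y_1\ge\eps U$, and so $U\le2\kappa S\sqrt m$.

\paragraph{Step 2: the total drift is small.} Split the steps that are not high into maximal runs. Each run starts with $E<H$, and each run except possibly the last ends with $E\ge H$. So the increments of $E$ over these steps sum to at least $-H$. Far steps do not change $E$. Taking expectations gives $2U-D\ge-H$, and hence
\begin{equation}\label{eq:D}
D\le5\kappa S\sqrt m.
\end{equation}

\paragraph{Step 3: little bias is left in the cells.} Let $z_i^\pm$ be the sum of $\Delta_p^\pm$ over $p$ in cell $x_i$ at the end of epoch $i$. Call an epoch \emph{live} if it contains an ordinary step. Put $\psi(z)=\min(|z|,1)$, which is subadditive, and define
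\[
Y_2\coloneqq\sqrt m\sum_{i\text{ live}}\Bigl(\psi\bigl(z_i^+/\sqrt m\bigr)\one_{\mathcal R_i}+\psi\bigl(z_i^-/\sqrt m\bigr)\one_{\mathcal L_i}\Bigr).
\]
On $\mathcal R_i$, the sum of $\Delta_p^+$ over cell $x_i$ is a submartingale after epoch $i$. On $\mathcal L_i$, the same holds for $\Delta_p^-$. The epochs for which one of these events holds use distinct cells, and both events hold only for the last epoch. So each step changes at most one of these submartingales. Let $Z'$ be the sum of their martingale parts.

The epochs before the one containing $t^*$ contribute at most $E(t^*-1)+\max_t|Z'_t|$ to $Y_2$. The epoch containing $t^*$ contributes at most $2\sqrt m$. Hence $\E Y_2\le H+4\sqrt T\le2H$. By safety and subadditivity,
\begin{equation}\label{eq:cells}
\E\sum_{i\text{ live}}\psi\Bigl(\frac{z_i^++z_i^-}{\sqrt m}\Bigr)\le\frac{2H}{\eps\sqrt m}=2\kappa S.
\end{equation}

\paragraph{Step 4: the noise must appear somewhere.} In epoch $i$, let $N_i$ count the steps that are not ordinary, and let $D_i$ be the sum of $d_t$ over ordinary steps. Put $\beta_i=N_i/m+2D_i/\sqrt m$. A cell has radius $1/(2\sqrt m)$. So at most $m\beta_i$ predictions of the epoch fall outside cell $x_i$, and those inside have total drift at most $\sqrt m\,\beta_i/2$ in absolute value. If the epoch is not live, then $\beta_i\ge1$.

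Let $y_i$ be the signed bias in cell $x_i$ at the start of the epoch, divided by $\sqrt m$. Let $G_i$ be the sum of $(b_t-\mu_t)/\sqrt m$ over the epoch. Let $O_i$ be the same sum over the steps that predict outside the cell. Then
\begin{equation}\label{eq:epoch}
\psi\Bigl(\frac{z_i^++z_i^-}{\sqrt m}\Bigr)\one[i\text{ live}]\ge\psi(y_i+G_i)-|O_i|-\tfrac32\beta_i.
\end{equation}

Condition on $\G_{(i-1)m}$. If $G_i'$ is an independent copy of $G_i$, subadditivity gives $\E\psi(y_i+G_i)\ge\frac12\E\psi(G_i-G_i')$. The difference $G_i-G_i'$ has second moment at least $4/9$ and fourth moment at most $5/4$. By the Paley--Zygmund inequality, $\E\psi(y_i+G_i)\ge c_0$ for an absolute constant $c_0>0$. Orthogonality of martingale increments gives
\[
\E|O_i|\le\tfrac12\sqrt{\E\beta_i}\le\frac{c_0}2+\frac{\E\beta_i}{8c_0}.
\]

Put $C_0=\frac32+\frac1{8c_0}$. Sum~\eqref{eq:epoch} over the epochs, and use $\E s\ge S/2$, \eqref{eq:D} and~\eqref{eq:cells}:
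\[
2\kappa S\ge\frac{c_0S}4-C_0\Bigl(\frac Nm+10\kappa S\Bigr).
\]
For a small enough absolute constant $\kappa$, this gives $N\ge14\kappa Sm\ge7\kappa T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:success}]
Since $1/w\le\sqrt m$, we have $4\sqrt T/w\le H/w\le\kappa T$.

Only far steps change $\Psi$. At a far step its conditional drift is $(\mu_t-p_t)/(c-p_t)\ge1/2$, and its conditional variance is at most $1/(4w^2)$. Let $Z$ be its martingale part. Consider the far steps with $\Psi(t-1)<H/w$. By looking at the last of them and using $\Psi(0)\ge-\kappa T$, we see that their number is at most
\[
1+2\bigl(H/w+\kappa T+\max_t|Z_t|\bigr).
\]
This has expectation at most $6\kappa T$.

By~\eqref{eq:exposed}, every other high or far step has $X^+(t-1)+X^-(t-1)\ge H$. Lemma~\ref{lem:ordinary} shows that there are at least $\kappa T$ such steps in expectation. The cut is uniform and independent of the uncut stage, and the actual play agrees with the uncut play until the cut. So the stage ends with $X^++X^-\ge H$ with probability at least $\kappa$. The independent sign $\sigma$ selects a larger of the two terms with probability at least $1/2$.
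\end{proof}

In the last two proofs, we condition on the forecaster's seed and on all words, cuts and signs of the source. The means and stage boundaries are then fixed, and the bits are independent.

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
At the start of stage $j$,
\[
\Psi(t_{j-1})=\sum_{t\le t_{j-1}:\,p_t\notin J_j}\Bigl(\frac{\mu_t-p_t}{c_j-p_t}+\frac{b_t-\mu_t}{c_j-p_t}\Bigr).
\]
If step $t$ belongs to stage $k<j$, then $|\mu_t-c_j|\le4w_k$. The first fraction is then at least $-4w_k/w_j$. These fractions sum to at least
\[
-4\sum_{k<j}4^{j-k}T_k\ge-\frac{32T_j}M\ge-\frac{\kappa T_j}2.
\]
The second fractions are at most $T_j$ martingale increments, each lying conditionally in an interval of length $1/w_j$. Their sum is below $-\kappa T_j/2$ with probability at most $\exp(-\kappa^2T_jw_j^2/2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:persist}]
Suppose that $\sigma_j$ is positive; the other case is symmetric. All means after time $t_j$ exceed $c_j+w_j$. By Jensen's inequality, the process $X^+$ of stage $j$ is a submartingale from time $t_j$ on. Each increment lies conditionally in an interval of length $1$.

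On success, $X^+(t_j)\ge H_j/2$. Since $\calerr(t)\ge X^+(t)$, the event in the lemma requires the martingale part to fall by $H_j/4$ within $N$ steps. This has probability at most $\exp(-H_j^2/(8N))$.
\end{proof}

\end{document}
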